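# A Short Proof of the Geometric Conditions for Local Koopman Linearizability of Control-Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deka showed that a smooth control-affine system that is Koopman linearizable on an open set satisfies a constant-rank condition and a commutativity condition there. He also showed that, near an equilibrium of the drift, these conditions yield a linearization on a control-invariant manifold, and that at full rank they characterize local equivalence to a controllable linear system. We give a short, self-contained proof of all three statements. For sufficiency, we write down the inverse of the linearizing map as a time-one flow and check that its residual solves a linear differential equation with zero initial value. The flow-box theorem, commutation of flows, and computation in adapted coordinates are not needed. The argument also shows that the constant-rank condition can be dropped from the sufficiency theorem.

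## I. Introduction

Linear design methods such as linear MPC apply exactly to a nonlinear system if its state can be embedded so as to obey $\dot z=Az+Bu$ with the original input [1]. Recent work shows that this is a strong requirement. Shang, Haseli, Cortés and Zheng [2] characterize it in discrete time. Heeg and Worthmann [3] show that it forces affine dynamics when the observables include the state coordinates and a mild controllability condition holds. Katayama and Susuki [4] study the weaker requirement of a bilinear embedding.

For continuous-time control-affine systems, Deka [5] gave a test in terms of the iterated brackets $\operatorname{ad}_f^k g_i$ of the drift with the control fields: they should commute, and their span should have constant dimension. The harder part of that work is the construction of a linearizing map from these conditions. This paper simplifies the construction.

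### A. Contributions

- We prove the sufficiency theorem [5, Theorem 2], which is local near an equilibrium, by one computation along one curve. The only analytic tools are basic facts on ordinary differential equations and the inverse function theorem.
- The computation uses commutativity alone, so the rank hypothesis of that theorem is superfluous. The linear model it produces is the Jacobian linearization, restricted to its reachable subspace.
- We also prove the necessity theorem on open sets [5, Theorem 1] and the local controllable characterization [5, Section IV], in a few lines each. No result of [5] is assumed.

### B. Related work

The controllable case without lifting is classical. It goes back to Krener [6], Sussmann [7] and Respondek [8], and textbook accounts are [9, Ch. 5] and [10, Ch. 4]. Jouan [11] treats equivalence to linear systems on Lie groups and homogeneous spaces. Tall [12] computes linearizing coordinates for single-input systems by successive rectifications.

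The usual local proof, which [5] extends to lower rank, has three stages. It straightens a commuting family by the simultaneous flow-box theorem, transfers the bracket relations to the new coordinates, and integrates them to find the form of $f$ and $g_i$. We replace these stages by a direct verification of the linearizing identity.

The ingredients of that verification are old. Our map is a version of canonical coordinates of the first kind. Time-one flows of combinations of brackets also represent the state in Magnus-type expansions; see Beauchard, Le Borgne and Marbach [13]. Integrating along rays and showing that a defect solves a homogeneous linear equation is a classical method for total differential equations [14, Ch. X]. What we add is a residual that handles the drift, the inputs and the invariant manifold together. For necessity we claim no new idea: we combine the induction of [5] with the standard identity for related vector fields [15, Ch. 8], which avoids inverting the lifting.

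Section II fixes the setting. Section III proves necessity and sufficiency, and Section IV deduces the controllable case. Section V gives examples, and Section VI concludes.

**Notation.** Smooth means $\mathcal C^\infty$, and $\nabla$ denotes the Jacobian. The Lie bracket is $[v,w]=\nabla v\cdot w-\nabla w\cdot v$. The opposite sign convention gives the same conditions below. We write $\operatorname{ad}_f^0g=g$ and $\operatorname{ad}_f^{k+1}g=[f,\operatorname{ad}_f^kg]$.

## II. Preliminaries

Let $f,g_1,\dots,g_m$ be smooth vector fields on an open set $X\subseteq\mathbb R^n$, and consider

$$
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i=f(x)+G(x)u. \tag{1}
$$

Inputs are locally integrable, and equations along trajectories hold almost everywhere.

**Definition 1 (Koopman linearizability [5]).** System (1) is *Koopman linearizable on* $X_0\subseteq X$ if there are matrices $\hat A,\hat B$ and a $\mathcal C^2$ map $\Phi:X_0\to\mathbb R^N$, $N\ge n$, diffeomorphic onto its image, with the following property. For every input and every trajectory starting in $X_0$, the curve $z=\Phi(x)$ satisfies $\dot z=\hat Az+\hat Bu$ until $x$ leaves $X_0$.

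This property says little if trajectories leave $X_0$ at once, so we will also prove invariance in the following sense.

**Definition 2 (Control invariance).** A subset of an open set $U$ is *control invariant inside* $U$ if, for every input, a trajectory that starts in the subset stays in it until it leaves $U$.

Let $\mathcal L$ be the space of finite linear combinations, with constant coefficients, of the fields $\operatorname{ad}_f^kg_i$, where $k\ge0$ and $1\le i\le m$. It contains each $g_i$, and $[f,\mathcal L]\subseteq\mathcal L$. Put $\Delta(x)=\{v(x):v\in\mathcal L\}$. The conditions of [5], on an open set $\tilde V\subseteq X$, are:

- **(i)** $\dim\Delta(x)$ is constant on $\tilde V$.
- **(ii)** $[\operatorname{ad}_f^kg_i,\operatorname{ad}_f^lg_j]=0$ on $\tilde V$ for all $i,j$ and all $k,l\ge0$. Equivalently, any two fields in $\mathcal L$ commute on $\tilde V$.

When $f(x_0)=0$, we set

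$$
A=\nabla f(x_0),\qquad B=G(x_0),\qquad R=\Delta(x_0),\qquad r=\dim R.
$$

The definition of the bracket then gives, for every smooth field $v$,

$$
[f,v](x_0)=Av(x_0). \tag{2}
$$

Thus $\operatorname{ad}_f^kg_i(x_0)=A^kg_i(x_0)$, and $R$ is the reachable subspace of $(A,B)$. In particular, $R$ is $A$-invariant and contains the range of $B$.

Besides the inverse function theorem, we use two standard facts [16].

- **Uniqueness.** A solution of (1) with a given input, or of a linear equation with continuous coefficients, is determined by its value at one time.
- **Smooth dependence.** Suppose a differential equation on an open set is smooth in the state and in a parameter $z$. If its solution from $x_0$ exists on $[0,1]$ for $z=0$, then it does so for all $z$ near $0$, and it is jointly smooth in time and $z$.

## III. Main results

We begin with necessity, which does not require an equilibrium.

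**Theorem 1 (Necessity).** *If (1) is Koopman linearizable on an open set $\tilde V$, then (i) and (ii) hold on $\tilde V$.*

*Proof.* Constant inputs in Definition 1 give $\nabla\Phi\, f=\hat A\Phi$ and $\nabla\Phi\, g_i=\hat b_i$, the $i$th column of $\hat B$. Since the second derivative of $\Phi$ is symmetric, any smooth fields $v,w$ satisfy

$$
\nabla\Phi\,[v,w]=\nabla(\nabla\Phi\, v)\,w-\nabla(\nabla\Phi\, w)\,v. \tag{3}
$$

If $\nabla\Phi\,w$ is a constant vector $b$, this gives $\nabla\Phi\,[f,w]=\hat Ab$. By induction,

$$
\nabla\Phi(x)\operatorname{ad}_f^kg_i(x)=\hat A^k\hat b_i\qquad(x\in\tilde V,\ k\ge0). \tag{4}
$$

The right side is independent of $x$ and $\nabla\Phi(x)$ is injective, so (i) holds. For $v,w\in\mathcal L$, both terms on the right of (3) vanish by (4), and injectivity gives (ii). ∎

For the converse, we construct the map that carries the linear system to the nonlinear one, and then invert it.

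**Theorem 2 (Sufficiency).** *Let $f(x_0)=0$, and let (ii) hold on an open neighborhood $\tilde V$ of $x_0$. Then there are an open neighborhood $U\subseteq\tilde V$ of $x_0$ and a smooth diffeomorphism $\Phi$ of $U$ onto an open subset of $\mathbb R^n$, with $\Phi(x_0)=0$, such that:*

- *the $r$-dimensional manifold $I_x=\Phi^{-1}(R)$ is control invariant inside $U$;*
- *along every trajectory in $I_x$, the curve $z=\Phi(x)$ satisfies $\dot z=Az+Bu$.*

*In particular, (1) is Koopman linearizable on $I_x$.*

*Proof.* **The map.** Choose a linear map $z\mapsto v_z$ from $\mathbb R^n$ to smooth vector fields such that

$$
v_z(x_0)=z\ \text{ for all } z,\qquad v_z\in\mathcal L\ \text{ for } z\in R.
$$

To do so, assign fields from $\mathcal L$ to a basis of $R$, and constant fields to a basis of a complement. Define $\gamma(s,z)$ and $\Psi$ by

$$
\partial_s\gamma=v_z(\gamma),\qquad \gamma(0,z)=x_0,\qquad \Psi(z)=\gamma(1,z). \tag{5}
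$$

Since $\gamma(s,0)\equiv x_0$, the map $\gamma$ is defined, smooth and $\tilde V$-valued for $0\le s\le1$ and $z$ near $0$.

For fixed $z$ and a curve $y(s)$ in $\mathbb R^n$, write $Dy=\partial_sy-\nabla v_z(\gamma)\,y$. For every smooth field $h$ and every $c\in\mathbb R^n$,

$$
D\big(h(\gamma)\big)=[h,v_z](\gamma),\qquad D\big(\nabla_z\gamma\; c\big)=v_c(\gamma). \tag{6}
$$

The first identity is the chain rule. The second is the differential equation in (5), differentiated with respect to $z$ in the direction $c$.

Note that $\nabla_z\gamma=0$ at $s=0$. For $z=0$ the second identity reads $\partial_s(\nabla_z\gamma\,c)=c$, so $\nabla\Psi(0)$ is the identity matrix. Hence $\Psi$ maps a small open ball $\Omega$ about $0$ diffeomorphically onto an open neighborhood $U\subseteq\tilde V$ of $x_0$. Let $\Phi=\Psi^{-1}$.

**The residual.** Fix $z\in R\cap\Omega$ and $u\in\mathbb R^m$. Put $g=Gu\in\mathcal L$ and $c=Az+Bu\in R$, and consider

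$$
e(s)=f(\gamma)+s\,g(\gamma)-\nabla_z\gamma\;c .
$$

Then $e(0)=f(x_0)=0$. Since $[g,v_z]=0$ by (ii), the identities (6) give

$$
De=w(\gamma),\qquad\text{where } w=[f,v_z]+g-v_c\in\mathcal L .
$$

By (2), $w(x_0)=Az+Bu-c=0$. By (6) and (ii), $D(w(\gamma))=0$. Uniqueness for the linear equation $Dy=0$ now gives first $w(\gamma)\equiv0$, and then $e\equiv0$. The equality $e(1)=0$ is the linearizing identity

$$
f(\Psi(z))+G(\Psi(z))\,u=\nabla\Psi(z)\,(Az+Bu)\qquad(z\in R\cap\Omega,\ u\in\mathbb R^m). \tag{7}
$$

**The trajectories.** Let $x(\cdot)$ be a trajectory in $U$, defined on an interval, with $x(t_1)\in I_x$. With the same input, solve $\dot z=Az+Bu$ from $z(t_1)=\Phi(x(t_1))$. This solution stays in $R$, and it stays in $\Omega$ for $t$ near $t_1$. By (7), $\Psi(z(t))$ solves (1), so it equals $x(t)$ near $t_1$.

Thus the set of times at which $x(t)\in I_x$ is open, and $\Phi(x(t))$ obeys the linear equation on it. This set is also closed, because $I_x$ is closed in $U$. It is therefore the whole interval. ∎

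**Remark 1.** Condition (i) was not used. When it holds, $r$ is the constant dimension in (i), so $I_x$ has the same dimension as the manifold in [5]. In a basis of $\mathbb R^n$ that begins with a basis of $R$, the pair $(A,B)$ takes the block triangular form found there.

## IV. Controllability of Koopman linearization

The controllable case is the case $R=\mathbb R^n$. The relevant rank condition is

- **(i′)** the vectors $\operatorname{ad}_f^kg_i(x)$, with $1\le i\le m$ and $0\le k\le n-1$, span $\mathbb R^n$.

**Corollary 1 (Controllable Koopman linearization).** *Let $f(x_0)=0$. System (1) is Koopman linearizable to a controllable linear system on some open neighborhood of $x_0$ if and only if (i′) and (ii) hold on some open neighborhood of $x_0$. Every such linearization has $N=n$, and (i′) and (ii) hold on its whole domain.*

*Proof.* ($\Leftarrow$) Condition (i′) at $x_0$ gives $R=\mathbb R^n$. So $(A,B)$ is controllable, and $I_x=U$ in Theorem 2.

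($\Rightarrow$) Theorem 1 gives (ii). By (4) and controllability, the injective map $\nabla\Phi(x)$ is onto $\mathbb R^N$, so $N=n$. By the Cayley–Hamilton theorem, the vectors $\hat A^k\hat b_i$ with $k\le n-1$ span $\mathbb R^n$. Now (4) gives (i′) at every point of the domain. ∎

## V. Examples

In each example $x_0=0$.

**Example 1 (Computing the transformation).** The following system is taken from [5]:

$$
f=\begin{bmatrix}1-e^{-x_1}\\ 2x_1(1-e^{-x_1})\end{bmatrix},\qquad
g_1=\begin{bmatrix}-e^{-x_1}\\ -2x_1e^{-x_1}-1\end{bmatrix},\qquad
g_2=\begin{bmatrix}0\\-1\end{bmatrix}.
$$

Take $v_z=z_1(g_2-g_1)-z_2g_2$. Equation (5) becomes

$$
\partial_s\gamma_1=z_1e^{-\gamma_1},\qquad \partial_s\gamma_2=2\gamma_1\,\partial_s\gamma_1+z_2 .
$$

Hence $e^{\gamma_1}=1+sz_1$ and $\gamma_2=\gamma_1^2+sz_2$. Setting $s=1$ and solving for $z$ gives $\Phi(x)=(e^{x_1}-1,\;x_2-x_1^2)$. The transformed dynamics are $\dot z_1=z_1-u_1$ and $\dot z_2=-u_1-u_2$. Up to the order and signs of its components, this is the map exhibited in [5].

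**Example 2 (Nonconstant rank).** Write $p=x_2-x_1^2$, and let $f=(0,\,x_1p)$ and $g=(1,\,2x_1)$. Then

$$
\operatorname{ad}_fg=(0,p),\qquad \operatorname{ad}_f^2g=0,\qquad [g,\operatorname{ad}_fg]=0,
$$

so (ii) holds. Condition (i) fails near the origin, since $\dim\Delta$ equals $1$ on the parabola $p=0$ and $2$ elsewhere. By Theorem 1, no open neighborhood of the origin admits a Koopman linearization.

Theorem 2 still applies. The choice $v_z=z_1g+(0,z_2)$ gives $\Phi=(x_1,p)$. The manifold $I_x$ is the parabola, and on it $\dot z=(u,0)$.

**Example 3 (The neighborhood may have to shrink).** On $\mathbb R^2$, let $E(x)=(e^{x_1}\cos x_2,\;e^{x_1}\sin x_2)$, $f=0$ and $G=(\nabla E)^{-1}$. Condition (i′) holds everywhere, and so does (ii), by (3) applied to $E$.

A Koopman transformation on all of $\mathbb R^2$ would satisfy $\nabla\Phi=\hat B\,\nabla E$. It would then differ from $\hat BE$ by a constant, so it would be periodic in $x_2$ and not injective. Thus one cannot require $U=\tilde V$ in Theorem 2, and the sufficiency statements of [5] must likewise be read locally.

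## VI. Discussions and conclusion

Necessity on open sets follows from (3), and sufficiency near an equilibrium follows from the vanishing of one residual. Commutativity enters the latter argument exactly twice, as $[g,v_z]=0$ and $[w,v_z]=0$.

The standard proof of the simultaneous flow-box theorem already uses every analytic fact used here, and it also needs the theorem that commuting fields have commuting flows. In our treatment, rectification is a consequence instead of a prerequisite. Indeed, for $f=0$ and $n$ independent commuting fields $g_i$, Theorem 2 shows that $B^{-1}\Phi$ straightens them locally. Including a drift, dependent control fields and a lower-dimensional invariant manifold requires no separate argument.

The proof in [5] passes through a triangular form of the system on a full neighborhood of $x_0$, and this is where it needs constant rank. That form is not part of the three statements proved here, and we do not derive it. Our residual is evaluated only along curves inside the invariant manifold.
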